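\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\g}{\bm{g}}
\newcommand{\e}{\bm{e}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bd}{\bm{d}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bz}{\bm{z}}
\newcommand{\hx}{\hat{\bm{x}}}
\newcommand{\hu}{\hat{\bm{u}}}
\newcommand{\bdelta}{\bm{\delta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CR}{ErrorCompensatedX}

\title{Completing one square: a short proof of the error compensation theorem for variance reduced algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
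Compressed messages make distributed training cheaper, but they perturb the optimizer. For gradient estimators built from moving averages, Tang, Li, Liu and Yan (2021) bounded the convergence rate by an uncompressed term plus a compression term. We give a simpler proof of this theorem with the same constants. After the whole trajectory is written as one vector, a single completed square reduces the claim to two sums that telescope. The earlier proof needs a small learning rate and a constant averaging weight. Ours works for every learning rate and for all the weight schedules in their paper, including $1/t$. A one-dimensional example shows that some condition on the schedule is necessary.
\end{abstract}

\section{Introduction}
Workers in distributed training often send only a coarse version of each gradient. Error compensation stores what was left out and sends it later \citep{seide,stich}. \citet{tang} carried this idea over to Momentum SGD, STORM, ROOT-SGD and IGT, with a method called \CR. Their analysis rests on one general result, their Theorem~1, which has the form
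\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\x_t)\|^2\le \mathcal R_{\text{uncompressed}}+\mathcal R_\epsilon .
\]

Their proof separates the compression bias from the descent step by two uses of Young's inequality and a polarization identity. It then controls the bias by a third, weighted use of Young's inequality, unrolls the resulting recursion, and exchanges a double geometric sum. Along the way it uses $L\gamma\le1$, where $L$ is the smoothness constant and $\gamma$ the learning rate, and it takes the averaging weight $\alpha_t$ to be constant. Neither restriction appears in the statement. This leads us to ask: \textbf{can the two terms be separated by an identity instead of a chain of estimates?} They can. Our contributions are these:
\begin{itemize}
\item We prove the theorem from one exact identity, equation~\eqref{eq:square}, and two telescoping sums. The complete proof is Section~\ref{sec:proof} of the supplementary. It is deterministic until its last line, and the only fact it takes from optimization is the quadratic upper bound for a smooth function.
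\item The same proof covers every $\gamma>0$ and every schedule with $1/\alpha_t-1/\alpha_{t-1}\le1$. This includes all cases reached by the earlier proof and all schedules that \citet{tang} consider. With no condition on the schedule the statement is false (Section~\ref{sec:example}).
\end{itemize}

\section{Related Works}
\paragraph{Analysis of Error Compensation.}
The usual tool is an auxiliary sequence that receives the updates without their compression errors. It comes from the perturbed iterate analysis of \citet{mania}, and was applied to compression by \citet{stich}, \citet{karimireddy} and \citet{framework}. The work closest to ours is \citet{tang}. We keep their auxiliary sequences, which are part of the statement. Like them, we apply smoothness along the auxiliary iterates and return to the true iterates at the end. We replace the estimates in between. Other analyses, such as those of \textbf{EF21} and its momentum variants \citep{ef21,fatkhullin} and the tight bounds of \citet{thomsen}, concern different statements. We know of no proof of the present theorem other than the original one.

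\paragraph{Inequalities for Moving Averages.}
Hardy's inequality says that taking running means at most doubles the $\ell_2$ norm of a sequence. \citet{cartlidge} extended it to weighted means under a bound on the increments of $1/\alpha_t$; see \citet{gao} for the statement. Our Assumption~\ref{ass:weights} is a case of Cartlidge's condition, and inequality~\eqref{eq:average} is the corresponding case of that theorem, for vectors. We prove it in full, by the telescoping device that \citet{elliott} used for Hardy's inequality.

\section{Algorithm Description}
\subsection{Background}
There are $n$ workers, and the goal is to minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^m$, where $f_i(\x)=\E_{\xi\sim\mathcal D_i}F(\x;\xi)$. Without compression, the algorithms take the form
\[
\bv_t=(1-\alpha_t)\bv_{t-1}+\alpha_t\A(\x_t;\xi_t),\qquad \x_{t+1}=\x_t-\gamma\bv_t .
\]
Table~\ref{tab:algs} gives the choices of $\alpha_t$ and $\A$ studied by \citet{tang}. With several workers, $\A$ is averaged over their samples.

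\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
 & $\alpha_t$ & $\A(\x_t;\xi_t)$\\ \hline
SGD; Momentum SGD & $1$; $\alpha$ & $\nabla F(\x_t;\xi_t)$\\ \hline
STORM; ROOT-SGD & $\alpha$; $1/t$ & $\frac1{\alpha_t}\big(\nabla F(\x_t;\xi_t)-(1-\alpha_t)\nabla F(\x_{t-1};\xi_t)\big)$\\ \hline
IGT & $\alpha$ & $\nabla F\big(\frac1{\alpha_t}(\x_t-(1-\alpha_t)\x_{t-1});\xi_t\big)$\\ \hline
\end{tabular}
\caption{Five moving average estimators.}\label{tab:algs}
\end{table}

\subsection{Compression and \CR}
Let $\bdelta_t$ be the compression error of step $t$, that is, the server's error plus the mean error of the workers. Start from $\x_0$, $\bv_0$ and $\e_0=\bdelta_0=\bdelta_{-1}=\bm0$. The general compressed algorithm keeps the step $\x_{t+1}=\x_t-\gamma\bv_t$ and, for $t\ge1$, sets
\begin{equation}\label{eq:rule}
\begin{aligned}
\e_t&=(1-\beta)\e_{t-1}+\beta(c_{1,t}\bdelta_{t-1}-c_{2,t}\bdelta_{t-2}),\\
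\bv_t&=(1-\alpha_t)\bv_{t-1}+\alpha_t\A(\x_t;\xi_t)-\eta_{1,t}\bdelta_t+\eta_{2,t}\e_t .
\end{aligned}
\end{equation}
The coefficients determine how errors are compensated. \CR{} is the choice
\[
\eta_{1,t}=\eta_{2,t}=\alpha_t,\qquad
c_{1,t}=\frac{\alpha_{t-1}}{\alpha_t}(2-\alpha_t),\qquad
c_{2,t}=\frac{\alpha_{t-2}}{\alpha_t}(1-\alpha_t).
\]

The weights $\alpha_0$ and $\alpha_{-1}$ only multiply zero vectors, so we set both equal to $\alpha_1$. We write $f^*=\inf f$, and all norms are Euclidean. The second moments that appear in the statements are understood to be finite.

\section{Theoretical Analysis}
We state the general theorem first, and then evaluate its compression term for the estimators of Table~\ref{tab:algs}.

\subsection{Convergence Rate of General Algorithms}
The theorem refers to three auxiliary sequences. They start at $\hx_0=\x_0$ and $\bu_0=\hu_0=\bv_0$, and follow
\begin{equation}\label{eq:aux}
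\begin{aligned}
\bu_t&=(1-\alpha_t)\bu_{t-1}+\alpha_t\A(\x_t;\xi_t),\qquad \hx_{t+1}=\hx_t-\gamma\bu_t,\\
\hu_t&=(1-\alpha_t)\hu_{t-1}+\alpha_t\A(\hx_t;\xi_t).
\end{aligned}
\end{equation}
The main text of \citet{tang} prints the update of $\hx$ with a shifted index. We follow the indexing of their proof, under which $\hx_t=\x_t$ when nothing is compressed. The inputs of the two averages differ by
\[
\bb_t:=\A(\x_t;\xi_t)-\A(\hx_t;\xi_t)\quad(t\ge1),\qquad \bb_0:=\bm0 .
\]
When $\A$ also uses earlier iterates, $\A(\hx_t;\xi_t)$ uses those of $\hx$.

\begin{assumption}\label{ass:smooth}
\textbf{Smooth objective:} $f^*>-\infty$ and $\|\nabla f(\x)-\nabla f(\y)\|\le L\|\x-\y\|$ for all $\x,\y$.
\end{assumption}
\begin{assumption}\label{ass:weights}
\textbf{Averaging weights:} $\alpha_t\in(0,1]$ and $1/\alpha_t-1/\alpha_{t-1}\le1$ for all $t\ge1$.
\end{assumption}

Assumption~\ref{ass:smooth} is implied by Assumption~1 of \citet{tang}. Assumption~\ref{ass:weights} holds for constant weights, for $\alpha_t=1/t$, and for the weights $\alpha_t=1/(1+c_0t)$, $0\le c_0\le1$, used in their experiments.

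\begin{theorem}[cf.\ \citealp{tang}, Theorem 1]\label{thm:main}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:weights} hold, and let $\|\A(\x;\xi)-\A(\y;\xi)\|\le L_\A\|\x-\y\|$ for all $\x,\y,\xi$. Then every algorithm of the form~\eqref{eq:rule} satisfies, for all $\gamma>0$ and $T\ge1$,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\x_t)\|^2\le
\underbrace{\frac{16(f(\x_0)-f^*)}{\gamma T}+\frac8T\sum_{t=0}^{T-1}A_t}_{\mathcal R_{\mathrm{uncompressed}}}
+\underbrace{\frac{64L_\A^2+2L^2}{T}\sum_{t=0}^{T-1}\E\|\x_t-\hx_t\|^2}_{\mathcal R_\epsilon},
\end{equation}
where
\[
A_t:=\E\|\nabla f(\hx_t)-\hu_t\|^2-(1-2L\gamma)\E\|\hu_t\|^2-\tfrac14\E\|\nabla f(\hx_t)\|^2 .
\]
Without the Lipschitz hypothesis on $\A$, the bound holds with $\E\|\bb_t\|^2$ in place of $L_\A^2\E\|\x_t-\hx_t\|^2$.
\end{theorem}

The idea of the proof is that $2\E\|\nabla f(\hx_t)\|^2-8A_t$ is a difference of two mean squares. We shift the vector in the subtracted square by $2(1-L\gamma)\bu_t$. What then remains is exactly $16(1-L\gamma)$ times the sum of a descent term and the squared distance between $\bu_t$ and $\hu_t$.

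\subsection{Compression Term for Different Gradient Estimators}
For STORM, ROOT-SGD and IGT, the map $\A$ depends on two iterates, and its Lipschitz constant can be of order $1/\alpha_t$. The last sentence of Theorem~\ref{thm:main} lets us treat all five estimators together.

\begin{assumption}\label{ass:error}
Each $\nabla F(\cdot;\xi)$ is $L_F$-Lipschitz, and $\E\|\bdelta_t\|^2\le\epsilon^2$ for all $t$.
\end{assumption}

\begin{corollary}\label{cor:ecx}
Under Assumptions~\ref{ass:smooth}--\ref{ass:error}, \CR{} with $\beta=1$ and any estimator of Table~\ref{tab:algs} satisfies
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\x_t)\|^2\le\mathcal R_{\mathrm{uncompressed}}+(1024L_F^2+2L^2)\gamma^2\epsilon^2 .
\]
\end{corollary}
Thus the compression term does not grow as the weights become small.

\section{Numerical Example}\label{sec:example}
We show that Assumption~\ref{ass:weights} cannot simply be deleted. In dimension one, take $f(x)=F(x;\xi)=x^2/2$ and $\A(x;\xi)=x$. There is no gradient noise, and $L=L_\A=1$. Run \CR{} with $\beta=1$, $\gamma=1/2$, $x_0=v_0=4$, and weights $\alpha_1=\alpha_2=1$ and $\alpha_t=\tau\in(0,1]$ for $t\ge3$. Let $\delta_1=-2$ be the only nonzero compression error.

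By identity~\eqref{eq:gap} of the supplementary, which holds for all positive weights, $x_t-\hat x_t$ equals $-1$ at $t=2$ and $0$ otherwise. Hence $x_t$ and the sequences~\eqref{eq:aux} are polynomials in $\tau$. Their limits as $\tau\to0$ are:
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & $t=0$ & $t=1$ & $t=2$ & $t\ge3$\\ \hline
$x_t$ & 4 & 2 & 0 & 1\\ \hline
$u_t$ & 4 & 2 & 0 & 0\\ \hline
$\hat x_t$ and $\hat u_t$ & 4 & 2 & 1 & 1\\ \hline
\end{tabular}
\end{center}
In the limit, $A_t=-\hat x_t^2/4$. Take $T=100$ and multiply~\eqref{eq:main} by $T$. The left side tends to $117$, and the right side tends to $256-236+66=86$. So~\eqref{eq:main} fails for all sufficiently small $\tau>0$.

\section{Conclusion and Remarks}
The general theorem of \citet{tang} follows, on each sample path, from one completed square and two telescoping sums. This proof keeps their constants and also reaches the large learning rates and decreasing weights that the earlier proof leaves out. Their bounds on $\sum_tA_t$ for particular estimators are separate results, which we neither use nor reprove.

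\begin{thebibliography}{99}
\bibitem[Berg Thomsen et~al.(2025)]{thomsen}
Berg Thomsen, D., Taylor, A., \& Dieuleveut, A. (2025). Tight analyses of first-order methods with error feedback. arXiv:2506.05271.

\bibitem[Cartlidge(1978)]{cartlidge}
Cartlidge, J. M. (1978). \emph{Weighted mean matrices as operators on $l^p$}. Ph.D. thesis, Indiana University.

\bibitem[Elliott(1926)]{elliott}
Elliott, E. B. (1926). A simple exposition of some recently proved facts as to convergency. \emph{J. London Math. Soc.}, 1, 93--96.

\bibitem[Fatkhullin et~al.(2023)]{fatkhullin}
Fatkhullin, I., Tyurin, A., \& Richt\'arik, P. (2023). Momentum provably improves error feedback! arXiv:2305.15155.

\bibitem[Gao(2007)]{gao}
Gao, P. (2007). A note on $l^2$ norms of weighted mean matrices. arXiv:math/0701688.

\bibitem[Karimireddy et~al.(2019)]{karimireddy}
Karimireddy, S. P., Rebjock, Q., Stich, S. U., \& Jaggi, M. (2019). Error feedback fixes SignSGD and other gradient compression schemes. arXiv:1901.09847.

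\bibitem[Mania et~al.(2017)]{mania}
Mania, H., Pan, X., Papailiopoulos, D., Recht, B., Ramchandran, K., \& Jordan, M. I. (2017). Perturbed iterate analysis for asynchronous stochastic optimization. \emph{SIAM J. Optim.}, 27(4), 2202--2229.

\bibitem[Richt\'arik et~al.(2021)]{ef21}
Richt\'arik, P., Sokolov, I., \& Fatkhullin, I. (2021). EF21: A new, simpler, theoretically better, and practically faster error feedback. arXiv:2106.05203.

\bibitem[Seide et~al.(2014)]{seide}
Seide, F., Fu, H., Droppo, J., Li, G., \& Yu, D. (2014). 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. In \emph{Interspeech 2014}.

\bibitem[Stich et~al.(2018)]{stich}
Stich, S. U., Cordonnier, J.-B., \& Jaggi, M. (2018). Sparsified SGD with memory. In \emph{Advances in Neural Information Processing Systems 31}.

\bibitem[Stich \& Karimireddy(2019)]{framework}
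Stich, S. U., \& Karimireddy, S. P. (2019). The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication. arXiv:1909.05350.

\bibitem[Tang et~al.(2021)]{tang}
Tang, H., Li, Y., Liu, J., \& Yan, M. (2021). ErrorCompensatedX: error compensation for variance reduced algorithms. In \emph{Advances in Neural Information Processing Systems 34}. arXiv:2108.02102.
\end{thebibliography}

\newpage
\appendix
\noindent{\huge Supplementary}

\bigskip
\noindent Section~\ref{sec:proof} is the whole proof of the theorem. Section~\ref{sec:cor} is needed only for the corollary and the example.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
\begin{proof}
Fix a sample path. Put $\g_t=\nabla f(\hx_t)$, $\bd_t=\bu_t-\hu_t$ and $\theta=1-L\gamma\le1$. A vector without a time index is the stack of its values at $t=0,\dots,T-1$, so that $\langle\g,\bu\rangle=\sum_t\langle\g_t,\bu_t\rangle$. Then $\sum_tA_t=\E a$, where
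\[
a=\tfrac34\|\g\|^2-2\langle\g,\hu\rangle+2L\gamma\|\hu\|^2 .
\]
Completing the square gives
\begin{align}
2\|\g\|^2-8a&=16\theta\|\hu\|^2-4\|\g-2\hu\|^2\label{eq:difference}\\
&=16\theta\Big(\langle\g,\bu\rangle-L\gamma\|\bu\|^2+\|\bd\|^2\Big)-4\|\g-2\hu+2\theta\bu\|^2,\label{eq:square}
\end{align}
because the bracket equals $\|\hu\|^2+\langle\g-2\hu,\bu\rangle+\theta\|\bu\|^2$. We bound the bracket by telescoping twice.

First, smoothness gives $f(\hx_{t+1})\le f(\hx_t)-\gamma\langle\g_t,\bu_t\rangle+\frac12L\gamma^2\|\bu_t\|^2$. Summing over $t$,
\begin{equation}\label{eq:descent}
\langle\g,\bu\rangle-L\gamma\|\bu\|^2\le\frac{f(\x_0)-f^*}{\gamma}.
\end{equation}

Second, \eqref{eq:aux} gives $\bd_0=\bm0$ and $\bd_t=(1-\alpha_t)\bd_{t-1}+\alpha_t\bb_t$. Take the inner product with $2\bd_t/\alpha_t$, and use $2\langle\bd_{t-1},\bd_t\rangle\le\|\bd_{t-1}\|^2+\|\bd_t\|^2$ and $0\le1/\alpha_t-1\le1/\alpha_{t-1}$, to get
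\[
\|\bd_t\|^2\le2\langle\bb_t,\bd_t\rangle+\frac{\|\bd_{t-1}\|^2}{\alpha_{t-1}}-\frac{\|\bd_t\|^2}{\alpha_t}.
\]
Summing over $1\le t\le T-1$ yields $\|\bd\|^2\le2\langle\bb,\bd\rangle$, so
\begin{equation}\label{eq:average}
\|\bd\|\le2\|\bb\| .
\end{equation}

It follows that
\[
2\|\g\|^2-8a\le\frac{16(f(\x_0)-f^*)}{\gamma}+64\|\bb\|^2 .
\]
Indeed, for $0\le\theta\le1$ we insert \eqref{eq:descent} and \eqref{eq:average} into \eqref{eq:square}, and for $\theta<0$ the left side is at most zero by \eqref{eq:difference}. Since $\nabla f$ is $L$-Lipschitz,
\[
\sum_{t=0}^{T-1}\|\nabla f(\x_t)\|^2\le2\|\g\|^2+2L^2\|\x-\hx\|^2
\le\frac{16(f(\x_0)-f^*)}{\gamma}+8a+64\|\bb\|^2+2L^2\|\x-\hx\|^2 .
\]
Taking expectations and dividing by $T$ proves the last sentence of the theorem. The Lipschitz hypothesis gives $\|\bb\|\le L_\A\|\x-\hx\|$, and hence \eqref{eq:main}.
\end{proof}

\paragraph{Constant Weights.}
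In the case $\alpha_t=\alpha$ treated by the earlier proof, the second telescoping sum is not needed. Delaying the stack $\bd$ by one step does not increase its norm, so the triangle inequality gives $\|\bd\|\le(1-\alpha)\|\bd\|+\alpha\|\bb\|$. Thus $\|\bd\|\le\|\bb\|$, and the constant $64$ in \eqref{eq:main} improves to $16$.

\section{Proof of Corollary~\ref{cor:ecx}}\label{sec:cor}
\begin{proof}
Put $\bp_t=\alpha_t\bdelta_t$. For \CR{} with $\beta=1$, subtracting \eqref{eq:aux} from \eqref{eq:rule} gives
\[
\bv_t-\bu_t=(1-\alpha_t)(\bv_{t-1}-\bu_{t-1})-\bp_t+(2-\alpha_t)\bp_{t-1}-(1-\alpha_t)\bp_{t-2}.
\]
This says that $\bz_t:=\bv_t-\bu_t+\bp_t-\bp_{t-1}$ obeys $\bz_t=(1-\alpha_t)\bz_{t-1}$. As $\bz_0=\bm0$, every $\bz_t$ vanishes, and therefore
\begin{equation}\label{eq:gap}
\x_t-\hx_t=-\gamma\sum_{s=0}^{t-1}(\bv_s-\bu_s)=\gamma\alpha_{t-1}\bdelta_{t-1}.
\end{equation}
For constant weights, this identity is in Section~3.2 of \citet{tang}. It gives $\E\|\x_t-\hx_t\|^2\le\gamma^2\epsilon^2$.

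Assumption~\ref{ass:weights} implies $\alpha_{t-1}/\alpha_t\le1+\alpha_{t-1}\le2$ and $(1/\alpha_t-1)\alpha_{t-2}\le\alpha_{t-2}/\alpha_{t-1}\le2$. So for each row of Table~\ref{tab:algs} and each $t\ge1$,
\[
\|\bb_t\|\le\frac{L_F}{\alpha_t}\Big(\|\x_t-\hx_t\|+(1-\alpha_t)\|\x_{t-1}-\hx_{t-1}\|\Big)
\le2\gamma L_F\big(\|\bdelta_{t-1}\|+\|\bdelta_{t-2}\|\big).
\]
Hence $\E\|\bb_t\|^2\le16L_F^2\gamma^2\epsilon^2$, and the last sentence of Theorem~\ref{thm:main} gives the claim.
\end{proof}

\end{document}
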